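\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\D}{\mathcal D}
\newcommand{\M}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title[Sharp error control by weighted residuals]{Sharp Error Control by Operator-Weighted Residuals for Controlled Heat and Wave Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The WeightedPINN method of Kurbanov, Phung and Tran computes controls from a residual in which the time derivative and each directional second derivative carry separate weights, with values in a common interval $[\alpha,\beta]$. We ask whether this weighted residual still controls the error, and answer the question for every dimension $d$, every ratio $K=\beta/\alpha$ and every $L^p$ loss, $1\le p<\infty$.

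For semilinear heat equations there is a critical exponent $p_*(d,K)$, given by zeros of Krawtchouk polynomials. If $p>p_*$, a small weighted residual and a small weight penalty certify the control. If $p\le p_*$, every control appears to steer every smooth initial state to every smooth target. For wave equations the second alternative always holds. The mean-square loss for the heat equation is reliable for all $K$ when $d=1$, exactly for $K<4$ when $d=2$, and exactly for $K<1.863\ldots$ when $d=10$.

The underlying estimate gives a sharp form of Krylov's parabolic maximum principle. For the operators $\phi_0\partial_t-\tr(AD^2)$ with measurable $1\le\phi_0\le K$ and $I\le A\le KI$, it holds in $L^p$ if and only if $p>\max\{p_*,1+d/2\}$.
\end{abstract}
\maketitle

\section{Introduction}

Least-squares methods compute a control of a nonlinear partial differential equation by treating the state and the control as joint unknowns and driving the residual to zero \cite{MT}. Physics-informed neural networks (PINNs) do this without a mesh \cite{GKP}. Such methods depend on a stability estimate: if the residual is small, the computed state should be close to the state that the computed control really produces.

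The WeightedPINN method of Kurbanov, Phung and Tran \cite{KPT} replaces the heat residual by
\[
\phi_0\partial_tu-\sum_{i=1}^d\phi_i\partial_{x_ix_i}u+\phi_{d+1}v(u)-\phi_{d+2}f\one_\omega .
\]
The weights are trainable functions of $(t,x)$. They are confined to a common interval, and their $L^2$ distance from $1$ is penalized. Each descent step reduces the residual at the current weights, which \cite{KPT} interprets as an adaptive metric.

Weights placed inside the operator also change the equation. They produce a nondivergence operator, and neither the range nor the penalty gives its coefficients a modulus of continuity. We therefore ask: \emph{for which ranges of weights do a small weighted residual and a small penalty certify the control?}

\subsection{Positioning with respect to existing estimates}

\subsubsection*{(A) Error estimates for PINNs}
The estimates of \cite{MM,GKP} concern unweighted residuals. A weight that multiplies the whole residual, as in \cite{MB}, gives an equivalent norm if it is bounded above and below. Theorems 3.3 and 3.4 of \cite{KPT} treat linear equations and assume that the supremum of the loss over \emph{all} weights is small. Their proofs then use only the weight $1$, so they say nothing about the loss at given weights. Wang, Li, He and Wang \cite{WLHW} showed that certain Hamilton--Jacobi--Bellman equations require an $L^p$ loss with $p$ growing with the dimension. There the cause is the nonlinearity. Here the weights have this effect on the linear heat equation.

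\subsubsection*{(B) The Cordes condition}
Nondivergence operators satisfy $L^2$ estimates under the Cordes condition; see \cite{SS} for the parabolic version. For $p=2$ our criterion is the Cordes condition for $(\phi_0,\dots,\phi_d)$. Its sufficiency for this exponent is thus essentially classical.

\subsubsection*{(C) Maximum principles with $L^p$ data}
Krylov \cite{Kr76} and Tso \cite{Tso} bound solutions of parabolic equations by the $L^{d+1}$ norm of the data. Reverse H\"older inequalities lower such exponents by an unspecified amount \cite{FS,Cab}. In the elliptic case the optimal exponent is the subject of Pucci's conjecture. It was proved in the plane in \cite{AIM}, for integer exponents by Kuo and Trudinger \cite{KT}, and recently in full by Chen, Trudinger and Wang \cite{CTW} and by Hung and Wu \cite{HW}. The work closest to ours is \cite{CTW}, which also gives sharp elliptic results for the usual measure of uniform ellipticity. For recent parabolic results in one space dimension see Dong and Li \cite{DL}. We know of no earlier sharp parabolic exponent covering every dimension and every ratio.

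\subsubsection*{(D) Quasiconvex functions and laminates}
The use of a Hessian equation to build a barrier comes from \cite{KT}, and periodic Hessian equations serve a related purpose in \cite{GRS}. Determinants truncated by their index are due to \v Sver\'ak \cite{Sv}. Guerra \cite{Gu} used Morse theory to prove quasiconvexity on symmetric matrices. Integrating such functions over a scale parameter goes back to \cite{BM}, and fractional elementary symmetric functions in the plane are studied in \cite{MTY}. We claim no novelty for the stationary problem, and the algebra in Lemma \ref{lem:alg} may overlap with \cite{CTW,MTY}. Our counterexamples use staircase laminates, introduced by Faraco \cite{Fa} and developed in \cite{CFM,AFS,BSV}.

\subsection{Structural features of the answer}

\noindent\textit{(i) An exact threshold.}
For the heat equation, the $L^p$ weighted residual controls the error uniformly in the weights if and only if $p>p_*(d,K)$, with $p_*$ defined in \eqref{eq:pstar}. This holds for internal and bilinear controls and for Lipschitz nonlinearities.

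\smallskip
\noindent\textit{(ii) Complete failure otherwise.}
At and below the threshold, every smooth function is a uniform limit of functions with the same boundary, initial and terminal data, whose weighted residuals and penalties tend to zero. For the wave equation this happens however narrow the range of weights is.

\smallskip
\noindent\textit{(iii) The role of the time weight.}
In WeightedPINN, $\partial_t$ receives a weight from the same interval as the second derivatives. The class of operators is then symmetric in $-\partial_tu$ and the eigenvalues of $D_x^2u$. We prove that these $d+1$ numbers obey the same Morse inequalities as the eigenvalues of a Hessian in $d+1$ variables. This is why the threshold can be found for every $K$.

\smallskip
Section \ref{sec:set} gives the setting, Section \ref{sec:th} the theorems and proofs, and Section \ref{sec:num} explicit values.

\section{Control problems, weighted residuals and the critical exponent}\label{sec:set}

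\subsection{Internal and bilinear control problems for heat and wave equations}
Let $\Omega\subset\R^d$ be a smooth bounded domain, $\omega\subset\Omega$ an open set and $T>0$. Put
\[
n=d+1,\qquad Q_t=(0,t)\times\Omega,\qquad \Sigma_T=(0,T)\times\partial\Omega,\qquad \partial'Q_T=\Sigma_T\cup(\{0\}\times\overline\Omega).
\]
Let $v:\R\to\R$ be globally Lipschitz. We write $B(u,f)=f\one_\omega$ for internal control and $B(u,f)=fu$ for bilinear control. The true state $y$ of a control $f\in L^\infty(Q_T)$ solves
\begin{equation}\label{eq:heat}
\partial_ty-\Delta y+v(y)=B(y,f)\ \text{ in }Q_T,\qquad y=0\ \text{ on }\Sigma_T,\qquad y(0)=u_0 .
\end{equation}
For a trial state $u$ and weights $\phi=(\phi_0,\dots,\phi_{d+2})$, define the weighted residual, the penalty and the boundary error by
\begin{gather*}
\bar{\mathcal R}_h(u,f,\phi)=\phi_0\partial_tu-\sum_{i=1}^d\phi_i\partial_{x_ix_i}u+\phi_{d+1}v(u)-\phi_{d+2}B(u,f),\\
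\mathcal N(\phi)=\sum_{i=0}^{d+2}\|\phi_i-1\|_{L^2(Q_T)},\qquad
\mathcal E(u)=\|u\|_{L^\infty(\Sigma_T)}+\|u(0)-u_0\|_{L^\infty(\Omega)} .
\end{gather*}
The wave residual $\bar{\mathcal R}_w$ has $\partial_{tt}$ in place of $\partial_t$. We assume:
\begin{enumerate}
\item[(A1)] The weights are measurable with values in $[\alpha,\beta]$, where $0<\alpha<1<\beta$. We set $K=\beta/\alpha$.
\end{enumerate}

\begin{Remark}
A bound on the range is what Remark 3.1 and the experiments of \cite{KPT} impose. The approximation theorems there also bound the derivatives of the weights, which we do not. We measure the boundary error without weights and in the maximum norm, in order to isolate the effect of the weights in the operator. This error vanishes when the data are built into the network.
\end{Remark}

\subsection{The critical exponent}
For $\theta>0$ and $0\le k\le n$, the Krawtchouk polynomials
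\[
P_k(x;\theta)=\sum_{j=0}^k\binom kj\binom xj\binom nj^{-1}(-1-\theta)^j
\]
are orthogonal for the masses $\pi_j=\binom nj\theta^{-j}$ on $\{0,\dots,n\}$, and $P_k(0;\theta)=1$. For $k\ge1$ let $x_k(\theta)$ be the smallest zero. We define
\begin{equation}\label{eq:pstar}
p_*(d,K)=\max_{1\le k\le d}x_k(\theta_k),\qquad \theta_k=\frac{d+1-k}{kK}.
\end{equation}
We use the following classical facts \cite[Chapter III]{Sz}, \cite[\S9.11]{KLS}.
\begin{enumerate}
\item[(P1)] The zeros of $P_k$ are simple and lie in $(0,n)$. There is an integer strictly between any two of them. Moreover $x_1(\theta)>x_2(\theta)>\cdots$.
\item[(P2)] $(n-k)(P_{k+1}-P_k)+k\theta(P_{k-1}-P_k)=-(1+\theta)xP_k$ for $0\le k<n$.
\item[(P3)] The function $x_k$ is smooth and $x_k'(\theta)<0$.
\end{enumerate}
For (P3), recall that $x_k$ is the least mean of a probability distribution proportional to $\pi_jQ(j)^2$ with $\deg Q<k$. Differentiating at the minimizer shows that $-\theta x_k'$ is its variance.

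Since $x_1(\theta_1)=nK/(K+d)$, we have $1<p_*<d+1$ for $K>1$. Also $p_*$ is continuous in $K$.

\subsection{Illustrative example in one space dimension}
For $d=1$ we get $p_*=2K/(K+1)$. The following informal picture explains this number. Suppose $(-\partial_tu,\partial_{xx}u)=(r,r)$ on some region, so that no positive weights cancel the two terms. Fast oscillations in $t$ and then in $x$ raise both entries to $(1+\varepsilon)r$ on most of the region. On a fraction close to $p_*\varepsilon$, one entry falls to about $-r/K$, and there the weights can cancel the residual. After many repetitions the residual has size $r$ on a set of measure about $r^{-p_*}$. It is therefore small in $L^p$ for $p<p_*$.

In higher dimension it can be better to wait until $k$ entries are negative. The number of negative entries evolves as an Ehrenfest urn, whose eigenfunctions are the Krawtchouk polynomials.

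\section{Theoretical error estimate}\label{sec:th}

\subsection{The heat equation above the critical exponent}
Let $\mathcal L_K$ be the class of operators $L=\phi_0\partial_t-\tr(AD_x^2)$ with measurable coefficients, $A$ symmetric, $1\le\phi_0\le K$ and $I\le A\le KI$.

\begin{Theorem}\label{thm:lin}
Let $K>1$, $1\le p<\infty$ and $1\le q\le\infty$ satisfy $\frac{d+2}p<2+\frac dq$. The estimate
\begin{equation}\label{eq:lin}
\|u(t)\|_{L^q(\Omega)}\le C\Big(\|Lu\|_{L^p(Q_t)}+\sup_{\partial'Q_T}|u|\Big)
\end{equation}
holds with a constant independent of $L\in\mathcal L_K$, $u\in C^\infty(\overline{Q_T})$ and $t\in(0,T]$ if and only if $p>p_*(d,K)$. The same is true if $A$ is required to be diagonal.
\end{Theorem}

\begin{Remark}
The choice $q=p$ is allowed for all $p>1$. For $q=\infty$, the condition $p>1+d/2$ is necessary already for $\partial_t-\Delta$. Hence Krylov's maximum principle holds in $L^p$ uniformly over $\mathcal L_K$ exactly when $p>\max\{p_*,1+d/2\}$.
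\end{Remark}

Sufficiency rests on three lemmas. Let $\mathbb S$ be the space of symmetric matrices $\diag(c,A)$ with $c\in\R$ and $A\in\R^{d\times d}$, and put
\[
\D u=\diag(-\partial_tu,D_x^2u).
\]
Then $Lu=-\tr(\Phi\D u)$, where $\Phi=\diag(\phi_0,A)$. The torus $\T^n=\R^n/\mathbb Z^n$ has coordinates $(t,x)$.

\begin{Lemma}\label{lem:morse}
Let $0\le l\le n$. For a symmetric matrix $Y$, put $J_l(Y)=(-1)^l\det Y$ if $Y$ has at most $l$ negative eigenvalues, and $J_l(Y)=0$ otherwise. Then for $V\in C^{1,2}(\T^n)$ and $s\ne0$,
\[
\int_{\T^n}J_l(sI+\D V)\ge J_l(sI),
\]
with equality if $l=n$.
\end{Lemma}

\begin{proof}
We use the Morse inequalities in the following form \cite{CZ}. Let $F$ be smooth on a smooth compact convex body in $\R^n$. Suppose its critical points are nondegenerate, and let $c_j$ be the number of index $j$. If $\nabla F$ points strictly outward on the boundary, then $\sum_{j\le l}(-1)^{l-j}c_j$ is at least its value for a single critical point of index $0$. If $\nabla F$ points strictly inward, the same holds with index $n$. There is equality for $l=n$.

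First let $V\in C_c^\infty(\R^n)$ and $\psi=s(|x|^2/2-t)+V$. For $\delta>0$ and $(h,\xi)\in\R\times\R^d$, set
\[
F=e^{-t/\delta}(\psi-\xi\cdot x-h),\qquad
\Theta=(\psi-x\cdot\nabla_x\psi-\delta\psi_t,\ \nabla_x\psi).
\]
The critical points of $F$ are the solutions of $\Theta=(h,\xi)$. At such a point the Hessian of $F$ in $(t,x)$ is congruent to
\[
Y_\delta=\begin{pmatrix}-\psi_t+\delta\psi_{tt}&\sqrt\delta\,\nabla_x\psi_t^{\top}\\ \sqrt\delta\,\nabla_x\psi_t&D_x^2\psi\end{pmatrix}.
\]
Row operations give $\det D\Theta=-\det Y_\delta$ everywhere. By Sard's theorem, the critical points are nondegenerate for almost every $(h,\xi)$.

Outside the support of $V$ we have $F=se^{-t/\delta}(|x-\xi/s|^2/2-t+c)$ for a constant $c$. For large $R$, the cylinder $\{|t|\le R^3,\ |x-\xi/s|\le R\}$ contains all critical points, and $\nabla F/s$ points strictly outward on each closed face. This persists after rounding the edges. When $V=0$ there is exactly one critical point, of index $0$ if $s>0$ and of index $n$ if $s<0$. Thus $\sum_{j\le l}(-1)^{l-j}c_j$ is at least its value for $V=0$.

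The critical points outside the support of $V$ are the same in both cases. Integrating the difference of the two counts over $(h,\xi)$, we obtain from the area formula
\[
\int_{\R^n}\big(J_l(Y_\delta)-J_l(sI)\big)\ge0 ,
\]
with equality for $l=n$. The function $J_l$ is continuous, and $Y_\delta\to sI+\D V$ uniformly as $\delta\to0$. So the same holds with $sI+\D V$ in place of $Y_\delta$.

For smooth periodic $V$, apply this to $\chi(\cdot/N)V$ with a cutoff $0\le\chi\le1$ supported in $(0,1)^n$. Divide by $N^n$, let $N\to\infty$, and let $\{\chi=1\}$ exhaust the cube. Mollification gives the case $V\in C^{1,2}$.
\end{proof}

For $a\in\R^n$, let $a_{(1)}\ge\dots\ge a_{(n)}$ be its ordered entries, with $a_{(0)}=\infty$. Let $\sigma_j$ be the elementary symmetric polynomials, and set
\[
\Gamma_m=\{a:\sigma_1(a)>0,\dots,\sigma_m(a)>0\},\qquad \M_K(a)=\sum_ia_i^+-K\sum_ia_i^- .
\]
We apply these notions to matrices through their eigenvalues. For $X\in\mathbb S$, the number $\M_K(X)$ is the minimum of $\tr(\Phi X)$ over $\Phi\in\mathbb S$ with $I\le\Phi\le KI$.

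We use standard properties of $\Gamma_m$; see \cite{CNS} and \cite[Chapter XV]{Li}. It is an open convex cone, $a_{(m)}>0$ on it, and $\sigma_m=0$ on its boundary. On $\Gamma_m$ one has Maclaurin's inequality $\sigma_m^{(m-1)/m}\le C\sigma_{m-1}$. As a function of matrices, $\sigma_m^{1/m}$ is concave there and has positive definite gradient.

For $1\le m\le n-1$, $m<p<m+1$ and $r>0$, define
\[
S_p(a,r)=\sum_{j=0}^n\frac{(-1)^{m-j}}{p-j}\,\sigma_j(a)\,r^{p-j},\qquad U_p(a)=S_p(a,a_{(m)})\quad\text{if }a_{(m)}>0 .
\]
The function $U_p$ is continuous and positively homogeneous of degree $p$. We have
\begin{equation}\label{eq:dr}
\partial_rS_p(a,r)=(-1)^mr^{p-n-1}\prod_i(r-a_i).
\end{equation}
The sign of the product shows that
\begin{equation}\label{eq:max}
S_p(a,r)\le U_p(a)\qquad\text{if }a_{(m+1)}\le r\le a_{(m-1)} .
\end{equation}

\begin{Lemma}\label{lem:alg}
Let $1\le m\le n-1$, $m<p<m+1$ and $p>p_*(d,K)$. Then $U_p(\one)>0$, where $\one=(1,\dots,1)$, and
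\[
U_p(a)\le C\min\{\sigma_m(a)^{1/m},\M_K(a)^+\}^p\qquad\text{for }a\in\Gamma_m .
\]
\end{Lemma}

\begin{proof}
\emph{Step 1.} We show by induction on $m$, for all $n>m$ and $p\in(m,m+1)$, that
\begin{equation}\label{eq:mac}
U_p\le C\sigma_m(\sigma_m/\sigma_{m-1})^{p-m}\le C'\sigma_m^{p/m}\qquad\text{on }\Gamma_m .
\end{equation}
The second inequality is Maclaurin's. For $m=1$, termwise integration gives
\[
U_p(a)=\int_0^\infty z^{-p-1}\Big(\one_{\{za_{(1)}<1\}}\prod_i(1-a_iz)-1+\sigma_1(a)z\Big)dz .
\]
The first term in the bracket is at most $e^{-\sigma_1(a)z}$, so $U_p\le C\sigma_1^p$. The formula also shows that $U_p(a)<0$ if $\sigma_1(a)=0$ and $a\ne0$.

Let $m\ge2$. By continuity we may assume that the $a_i$ are distinct and nonzero. Define $a'_1,\dots,a'_{n-1}$ by
\[
\sigma_1(a)\prod_i(r-a_i')=\sum_ia_i\prod_{j\ne i}(r-a_j).
\]
These are the zeros of $\sum_ia_i/(r-a_i)$. One lies between any two consecutive $a_i$ of the same sign. If $a$ has a negative entry, one more lies below $a_{(n)}$, because $\sigma_1(a)>0$. This accounts for all of them. So they are real, and exactly $m-1$ of them exceed $a_{(m)}$.

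Comparing coefficients gives $\sigma_1(a)\sigma_{j-1}(a')=j\sigma_j(a)$, so $a'\in\Gamma_{m-1}$. Since $\frac j{p(p-j)}=\frac1{p-j}-\frac1p$,
\[
\frac{\sigma_1(a)}pS_{p-1}(a',r)=S_p(a,r)-\frac{(-1)^m}pr^{p-n}\prod_i(r-a_i).
\]
Take $r=a_{(m)}$ and apply \eqref{eq:max} to $a'$. This gives $U_p(a)\le p^{-1}\sigma_1(a)U_{p-1}(a')$, and the induction hypothesis yields \eqref{eq:mac}.

\emph{Step 2.} Let $a$ have $k$ entries $-\theta<0$ and $n-k$ entries $1$. Then
\[
\prod_i(1-a_iz)=\sum_j\binom kj(1+\theta)^jz^j(1-z)^{n-j}.
\]
Multiply by $z^{-x-1}$ with $x<0$ and integrate over $(0,1)$. The Beta integral gives
\begin{equation}\label{eq:beta}
\sum_{j=0}^n\frac{(-1)^j\sigma_j(a)}{j-x}=\frac{n!\,P_k(x;\theta)}{\prod_{j=0}^n(j-x)},
\end{equation}
which is therefore an identity of rational functions. For $k=0$ it yields $U_p(\one)=n!/\prod_j|j-p|>0$. Its residues yield $P_k(j;\theta)=\sigma_j(a)/\binom nj$.

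Suppose now that $k\ge1$, $a\in\Gamma_m$ and $U_p(a)>0$. Then $a_{(m)}=1$, so \eqref{eq:beta} gives $U_p(a)=U_p(\one)P_k(p;\theta)$. Hence $P_k$ is positive at $0,1,\dots,m$ and at $p$. A zero in $(0,p)$ would force two zeros with no integer between them, contrary to (P1). Thus $x_k(\theta)>p$.

\emph{Step 3.} Choose $K'>K$ with $p>p_*(d,K')$. We claim that $a\in\Gamma_m$ and $U_p(a)>0$ imply $\M_{K'}(a)>0$. The argument follows an idea of Hoeffding \cite{Ho}.

If the claim fails, there are $k\in\{1,\dots,n-1\}$ and a vector $\phi$, with $k$ entries $K'$ and the others $1$, such that $U_p$ is positive somewhere on
\[
E=\{a\in\Gamma_m:\ \sigma_1(a)=1,\ \phi\cdot a\le0\}.
\]
The sets $E\cap\{U_p\ge\eta\}$, $\eta>0$, are compact. For $m\ge2$ this follows from $|a|^2=1-2\sigma_2<1$ and \eqref{eq:mac}. For $m=1$ it follows from homogeneity and the strict negativity of $U_p$ on $\{\sigma_1=0\}\setminus\{0\}$. Among the maximizers of $U_p$ on $E$, choose $a$ of least Euclidean norm.

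Suppose $\phi_i=\phi_j$ and $a_i\ne a_j$. Put $a^s=a+s(e_i-e_j)$ and $r=a_{(m)}$. For small $|s|$ we have $a^s\in E$. Only one entry increases and only one decreases, so $a^s_{(m+1)}\le r\le a^s_{(m-1)}$. By \eqref{eq:max},
\[
S_p(a^s,r)\le U_p(a^s)\le U_p(a)=S_p(a,r).
\]
The function $S_p(\cdot,r)$ is symmetric and affine in each entry, so $S_p(a^s,r)=c_1+c_2(a_i+s)(a_j-s)$. It has a local maximum at $s=0$, which forces $c_2=0$. Then $a^s$ is also a maximizer. For one sign of $s$ it has smaller norm, a contradiction.

Thus $a$ is constant on each of the two groups of indices. The constraints defining $E$ make it a positive multiple of a vector from Step 2, with $\theta\ge(n-k)/(kK')$. Step 2 and (P3) give $p<x_k(\theta)\le p_*(d,K')$. This contradiction proves the claim.

Finally, if $\M_{K'}(a)>0$, then $\M_K(a)\ge(1-K/K')\sum_ia_i^+\ge c|a|$. Since $U_p(a)\le C|a|^p$ by \eqref{eq:mac}, the lemma follows.
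\end{proof}

\begin{Lemma}\label{lem:bar}
Let $p>p_*(d,K)$. There are $c_0,C>0$, depending only on $d,K,p$, with the following property. For every smooth $g>0$ on $\T^n$ with $\|g\|_{L^p}\le1$, there is a nonnegative $\Psi\in C^{1,2}(\T^n)$ such that
\[
\sup_t\int_{\T^d}\Psi(t,x)\,dx\le C,\qquad L\Psi+\Psi+nK\ge c_0g\quad\text{for all }L\in\mathcal L_K .
\]
\end{Lemma}

\begin{proof}
By H\"older's inequality we may decrease $p$. So assume $m<p<m+1$ with $1\le m\le n-1$.

\emph{Step 1: an auxiliary equation.} Let $B_1,\dots,B_N\in\mathbb S$ be gradients of $\sigma_m^{1/m}$ at points of $\Gamma_m\cap\mathbb S$, to be chosen in Step 2. Put
\[
H(X)=\min\{\M_K(X),\tr(B_1X),\dots,\tr(B_NX)\}.
\]
The function $H$ is concave and nondecreasing. By concavity and homogeneity of $\sigma_m^{1/m}$,
\begin{equation}\label{eq:H}
H\ge\min\{\M_K,\sigma_m^{1/m}\}\quad\text{on }\Gamma_m .
\end{equation}
In particular $H(I)\ge1$. With $\varepsilon=1/\max g$, we solve
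\begin{equation}\label{eq:aux}
H(X)=ge^{\varepsilon W},\qquad X=I+\D W,\qquad\text{on }\T^n .
\end{equation}
Define constants $W_\pm$ by $e^{\varepsilon W_-}=H(I)/\max g$ and $e^{\varepsilon W_+}=H(I)/\min g$. Replace the exponential by the maximum of its tangent lines at points of $[W_-,W_+]$. After dividing by the coefficients of $-W_t$, the equation takes the Bellman form
\[
W_t=\min_\nu\{\tr(A_\nu D_x^2W)-c_\nu W+f_\nu\}.
\]
The $A_\nu$ are constant, bounded and uniformly positive. The $c_\nu,f_\nu$ are uniformly smooth, and $\inf c_\nu>0$. By the Evans--Krylov theory \cite[Chapter 6]{Kr87}, the Cauchy problem for such an equation has a unique classical solution for data in $C(\T^d)$. The time-one map is a contraction in the maximum norm, and its fixed point gives a solution $W\in C^{1,2}(\T^n)$. Evaluating the equation at extrema of $W$ gives $W_-\le W\le W_+$. Thus $W$ solves \eqref{eq:aux}, and
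\[
H(X)\ge c_g:=\min g/\max g .
\]

\emph{Step 2: $X$ takes values in $\Gamma_m$.} Let $\tilde W=W(t+\tau,x)$. At a maximum of $\tilde W-W$ we have $\D\tilde W\le\D W$. So \eqref{eq:aux} gives $\varepsilon(\tilde W-W)\le|\tau|\,\|\partial_t\log g\|_\infty$, which bounds $|W_t|$.

Next let $\tilde W=\frac12(W(t,x+h)+W(t,x-h))$. Concavity of $H$ and the arithmetic--geometric mean inequality give
\[
H(I+\D\tilde W)\ge g\exp\big(\varepsilon\tilde W-|h|^2\|D_x^2\log g\|_\infty\big).
\]
The same comparison bounds $D_x^2W$ from above. Also $\tr X\ge H(X)>0$. Hence $|X|\le C_g$. Neither $c_g$ nor $C_g$ depends on the $B_i$.

Let $Y\in\mathbb S\setminus\Gamma_m$. There is $\tau_0\ge0$ with $Y+\tau_0I\in\partial\Gamma_m$ and $Y+\tau I\in\Gamma_m$ for $\tau>\tau_0$. The gradient $B'$ at $Y+\tau I$ satisfies
\[
\tr(B'Y)\le\tr(B'(Y+\tau I))=\sigma_m(Y+\tau I)^{1/m},
\]
which is less than $c_g$ for $\tau$ near $\tau_0$. By compactness we can choose finitely many $B_i$ so that $H<c_g$ on $\{Y\in\mathbb S\setminus\Gamma_m:|Y|\le C_g\}$. With this choice, $X\in\Gamma_m$ everywhere.

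\emph{Step 3: the integral inequality.} By \eqref{eq:dr}, for large $R$,
\[
U_p(X)=S_p(X,R)+\int_0^Rr^{p-n-1}J_{m-1}(rI-X)\,dr .
\]
The integrand vanishes for small $r$, uniformly on $\T^n$. The same formula holds with $I$ in place of $X$. Apply Lemma \ref{lem:morse} with $s=r-1$ and $V=-W$. The case $l=n$ gives $\int\sigma_j(X)=\sigma_j(I)$ for all $j$, and hence $\int S_p(X,R)=S_p(I,R)$. The case $l=m-1$ then gives $\int U_p(X)\ge U_p(I)$. By Lemma \ref{lem:alg}, \eqref{eq:H} and \eqref{eq:aux},
\[
0<U_p(I)\le C\int_{\T^n}g^pe^{p\varepsilon W}\le Ce^{p\varepsilon\max W}.
\]
So $e^{\varepsilon\max W}\ge c_0$ for some $c_0=c_0(d,K,p)\in(0,1]$.

\emph{Step 4: the barrier.} Put $\Psi=\max W-W$. For $L\in\mathcal L_K$,
\[
L\Psi+nK\ge\tr(\Phi X)\ge H(X)\ge c_0ge^{-\varepsilon\Psi}\ge c_0g(1-\varepsilon\Psi)\ge c_0g-\Psi .
\]
Moreover $(\partial_t-\Delta)\Psi=\tr X-n\ge-n$. Given $t$, periodicity provides a zero $(t_1,x_1)$ of $\Psi$ with $t_1\in[t+1,t+2]$. The heat kernel of $\T^d$ is at least some $c_d>0$ at times in $[1,2]$. Therefore $0=\Psi(t_1,x_1)\ge c_d\int_{\T^d}\Psi(t,x)\,dx-2n$.
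\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lin}]
Let $p>p_*$. We may assume $q\ge p$. Extend $\Phi$ by $I$ outside $Q_T$. Since $u$ is smooth, mollification of $\Phi$ reduces the estimate to coefficients that are smooth on $\R^n$ with bounded derivatives. For compactly supported $g$, let $Gg$ be the solution of $Lw=g$ given by the nonnegative fundamental solution. Comparing $\pm u$ with $Gg$ for smooth majorants $g$ of $\one_{Q_T}|Lu|$, we get
\begin{equation}\label{eq:green}
|u|\le\sup_{\partial'Q_T}|u|+G(\one_{Q_T}|Lu|).
\end{equation}

We claim that, for $g\ge0$ vanishing outside $O=(-1,-\frac14)\times(0,1)^d$,
\begin{equation}\label{eq:unit}
Gg(0,x)\le C(d,K,p)\,e^{-|x|}\|g\|_{L^p}.
\end{equation}
It suffices to take $g\in C_c^\infty(O)$ with $\|g\|_{L^p}=\frac12$. Apply Lemma \ref{lem:bar} to the periodic extension of $g$, increased by $\frac12$. Since $\phi_0\ge1$, the function $c_0^{-1}e^{t+1}(\Psi+nK)$ is a supersolution of $Lw=g$ for $t\ge-1$. It therefore dominates $w=Gg$, which vanishes for $t\le-1$. So the integrals of $w(t)$ over unit cubes are bounded by $C$ for $t\le0$.

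The Krylov--Safonov local maximum principle \cite[Chapter VII]{Li} states that a nonnegative solution of $Lw=0$ in $(t-\frac1{16},t]\times B_{1/4}(x)$ is bounded at $(t,x)$ by $C(d,K)$ times its integral over that cylinder. Hence $w\le C$ at $t=0$, and also for $|x|\ge\sqrt d+1$ and $t\le0$. For each unit vector $e$, the function $e^{Kt-e\cdot x}$ is a supersolution. Comparison on the half-space $\{e\cdot x>\sqrt d+1\}$ gives \eqref{eq:unit}.

Now fix $t$ and let $g=\one_{Q_t}|Lu|$. For $r=2^{-j}\sqrt T$, $j\ge0$, and $\nu\in\mathbb Z^d$, let $g_{r,\nu}$ be its restriction to $(t-r^2,t-r^2/4)\times r(\nu+(0,1)^d)$. The class $\mathcal L_K$ is invariant under translations and parabolic scaling. Thus
\[
Gg_{r,\nu}(t,x)\le Cr^{2-\frac{d+2}p}e^{-|x/r-\nu|}\|g_{r,\nu}\|_{L^p}.
\]
Young's inequality on $\mathbb Z^d$ and $\ell^p\subset\ell^q$ give
\[
\Big\|\sum_\nu Gg_{r,\nu}(t)\Big\|_{L^q(\R^d)}\le Cr^{2-\frac{d+2}p+\frac dq}\|g\|_{L^p}.
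\]
The exponent of $r$ is positive. Summing over $j$ and using \eqref{eq:green} proves \eqref{eq:lin}.

For $p\le p_*$, apply Theorem \ref{thm:flex} below with $\beta=1/\alpha=\sqrt K$, $v=0$, $f=0$ and $0\ne w\in C_c^\infty(Q_T)$. After division by $\alpha$, it gives diagonal operators in $\mathcal L_K$ that violate \eqref{eq:lin}.
\end{proof}

\begin{Theorem}\label{thm:cert}
Let $p_*(d,K)<p<\infty$ and $M>0$, and let $u_0\in C^2(\overline\Omega)$ vanish on $\partial\Omega$. There is $C=C(\Omega,T,\alpha,\beta,p,v,u_0,M)$ with the following property. For all $u\in W^{2,\infty}(Q_T)$, all weights satisfying \textup{(A1)} and all controls with $\|f\|_{L^\infty}\le M$, the solution $y$ of \eqref{eq:heat} satisfies
\[
\max_{0\le t\le T}\|u(t)-y(t)\|_{L^p(\Omega)}\le C\eta,\qquad
\eta=\|\bar{\mathcal R}_h(u,f,\phi)\|_{L^p(Q_T)}+\mathcal E(u)+\mathcal N(\phi)^{1/p}.
\]
In particular, $\|y(T)-z_0\|_{L^p}\le\|u(T)-z_0\|_{L^p}+C\eta$ for every target $z_0$. If also $p>1+d/2$, then $\|u-y\|_{L^\infty(Q_T)}\le C\eta$.
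\end{Theorem}

\begin{proof}
The maximum principle and the $L^s$ theory of the heat equation \cite[Chapter VII]{Li} bound $y$ in $W^{1,2}_s(Q_T)$ for every $s<\infty$. The unweighted residual of $y$ vanishes, so H\"older's inequality gives
\[
\|\bar{\mathcal R}_h(y,f,\phi)\|_{L^p}\le C\sum_i\|\phi_i-1\|_{L^{2p}}\le C\mathcal N(\phi)^{1/p}.
\]
Let $L=\phi_0\partial_t-\sum_{i=1}^d\phi_i\partial_{x_ix_i}$ and $w=u-y$. Then $\alpha^{-1}L\in\mathcal L_K$ and
\[
|Lw|\le|\bar{\mathcal R}_h(u,f,\phi)|+|\bar{\mathcal R}_h(y,f,\phi)|+C|w| .
\]
By density, \eqref{eq:lin} extends to $W^{1,2}_s(Q_T)$ for $s>\max\{p,n\}$. With $q=p$ it gives
\[
\|w(t)\|_{L^p}^p\le C\eta^p+C\int_0^t\|w(\tau)\|_{L^p}^p\,d\tau .
\]
Gr\"onwall's inequality proves the first assertion. It follows that $\|Lw\|_{L^p}\le C\eta$, and \eqref{eq:lin} with $q=\infty$ proves the last.
\end{proof}

\subsection{The heat equation at and below the critical exponent, and the wave equation}

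\begin{Theorem}\label{thm:flex}
Let $1\le p\le p_*(d,K)$, $w\in C^\infty(\overline{Q_T})$, $f\in L^\infty(Q_T)$ and $\eta>0$. There are $u\in w+C_c^\infty(Q_T)$ and smooth weights satisfying \textup{(A1)} such that
\[
\|u-w\|_{L^\infty(Q_T)}+\|\bar{\mathcal R}_h(u,f,\phi)\|_{L^p(Q_T)}+\mathcal N(\phi)<\eta .
\]
\end{Theorem}

\begin{Remark}
Let $u_0,z_0$ be smooth and vanish on $\partial\Omega$, and take $w=(1-t/T)u_0+(t/T)z_0$. Then any control, including $f=0$, appears to steer $u_0$ to $z_0$, with no boundary, initial or terminal error.

The examples can be realized by networks, at the price of an arbitrarily small error in the data. Indeed, $\tanh$ networks are dense in $C^2(\overline{Q_T})$ \cite{Pi}, and a final sigmoid rescaled to $[\alpha,\beta]$ then approximates any continuous weight. The theorem does not say that training finds these networks. It is consistent with \cite[Theorem 3.3]{KPT}, since their unweighted residuals need not be small.
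\end{Remark}

\begin{proof}
By H\"older's inequality it suffices to take $p=p_*>1$. Put
\[
a[u]=(-\partial_tu,\partial_{x_1x_1}u,\dots,\partial_{x_dx_d}u),\qquad
\Lambda(a,b)=\min_{\phi\in[\alpha,\beta]^n}\big(|\phi\cdot a-b|^p+|\phi-\one|^2\big).
\]
A \emph{splitting} replaces an atom of a probability measure on $\R^n$ by two atoms on a line parallel to a coordinate axis, preserving mass and barycenter. Fix $b\in\R$. Let $Z(a)$ be the infimum of $\int\Lambda(\cdot,b)\,d\nu$ over measures $\nu$ obtained from $\delta_a$ by finitely many splittings. Then $0\le Z\le\Lambda(\cdot,b)$. The function $Z$ is convex in each variable, hence locally Lipschitz. We first prove that $Z\equiv0$.

\emph{Step 1: $Z$ is bounded on the ray through $\one$.} Let $k$ attain the maximum in \eqref{eq:pstar}. Take $\theta\in(\theta_k/2,\theta_k)$ and $\mu=x_k(\theta)$. By (P3), $\mu-p\ge c(\theta_k-\theta)$ with $c>0$. Let $\zeta_j(s)$ be the mean of $Z$ over the vertices of the box $e^s[-\theta,1]^n$ that have $j$ negative entries.

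For $\tau>0$, each vertex of this box is the expectation of a random vertex of $e^{s+\tau}[-\theta,1]^n$ with independent entries. A positive entry changes sign with probability $(1-e^{-\tau})/(1+\theta)$, and a negative entry with $\theta$ times that probability. Apply Jensen's inequality in each variable and let $\tau\to0$. For almost every $s$ we get
\[
\zeta_j'+(\mathcal G\zeta)_j\ge0,\qquad
(\mathcal G\zeta)_j=\frac{(n-j)(\zeta_{j+1}-\zeta_j)+j\theta(\zeta_{j-1}-\zeta_j)}{1+\theta}.
\]
The matrix $\mathcal G$ is self-adjoint for the masses $\pi_j$. Put $h_j=P_j(\mu;\theta)$ for $j<k$ and $h_j=0$ for $j\ge k$. By (P1), $h_j>0$ for $j<k$. By (P2) and $P_k(\mu;\theta)=0$, we have $(\mathcal Gh)_j=-\mu h_j$ for $j\ne k$. Set $\gamma_j=\pi_jh_j/\sum_i\pi_ih_i$ and $Y=\sum_j\gamma_j\zeta_j$. Then
\[
\sum_j\gamma_j(\mathcal G\zeta)_j=-\mu Y+\mu\zeta_k ,
\]
where the coefficient of $\zeta_k$ is found by testing with a constant vector. Hence $Y'\ge\mu(Y-\zeta_k)$. As $s\to\infty$ we have $Y=O(e^{ps})$, and $p<\mu$. Integration gives
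\[
Y(s)\le\mu\int_0^\infty e^{-\mu\tau}\zeta_k(s+\tau)\,d\tau .
\]

At a vertex $a$ with $k$ negative entries, give these entries the weight $\beta$ and the others the weight $\alpha$. Then $\phi\cdot a=e^s\beta k(\theta_k-\theta)$. Thus $\zeta_k(s)\le C+C(\theta_k-\theta)^pe^{ps}$, with $C$ independent of $s$ and $\theta$. Therefore
\[
\gamma_0Z(e^s\one)\le Y(s)\le C+C(\theta_k-\theta)^{p-1}e^{ps}.
\]
Let $\theta\uparrow\theta_k$. Since $\gamma_0$ has a positive limit and $p>1$, we obtain $\sup_{r>0}Z(r\one)<\infty$.

\emph{Step 2: $Z\equiv0$.} On the hyperplane $\{\sigma_1=0\}$ we have $Z\le|b|^p$. Given $a$ with $\sigma_1(a)\ge0$, start from $r\one$ with $r>a_{(1)}$ and lower the entries one at a time to those of $a$. Each new point lies on a coordinate segment joining the previous point to the hyperplane. So $Z$ is bounded on $\{\sigma_1\ge0\}$. The symmetry $(a,b)\mapsto(-a,-b)$ handles the other half-space.

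A bounded function that is convex in each variable is constant. Since $\Lambda(a,b)=0$ when $\sigma_1(a)=b$, the constant is zero.

\emph{Step 3: realizing the splittings.} We claim that for $a\in\R^n$, $b\in\R$, a bounded open set $O\subset\R^n$ and $\eta'>0$, there is $\varphi\in C_c^\infty(O)$ with
\begin{equation}\label{eq:real}
\|\varphi\|_{L^\infty}+\int_O\Lambda(a+a[\varphi],b)<\eta'.
\end{equation}
Consider one splitting $a=\tau a'+(1-\tau)a''$ along $e_i$, $0\le i\le d$. Choose a smooth $1$-periodic function $\rho$ of mean zero, with values between $a'_i-a_i$ and $a''_i-a_i$, equal to these values on intervals of lengths close to $\tau$ and $1-\tau$. Let $\rho_1,\rho_2$ be periodic with $\rho_1'=\rho_2''=\rho$. With a cutoff $0\le\chi\le1$ equal to $1$ on most of $O$, put
\[
\varphi=-\varepsilon\chi\,\rho_1(t/\varepsilon)\quad\text{if }i=0,\qquad
\varphi=\varepsilon^2\chi\,\rho_2(x_i/\varepsilon)\quad\text{if }i\ge1 .
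\]
Then $a[\varphi]=\chi\rho e_i+O(\varepsilon)$, with no error in the interior of $\{\chi=1\}$. For small $\varepsilon$, the field $a+a[\varphi]$ equals $a'$ and $a''$ on open sets of measures close to $\tau|O|$ and $(1-\tau)|O|$. On the remaining small set it is bounded by $|a'|+|a''|+1$. We perform the later splittings inside the two open sets. Since $Z(a)=0$, this proves \eqref{eq:real}.

\emph{Step 4: conclusion.} Approximate the bounded function $(a[w],\,v(w)-B(w,f))$ in $L^p(Q_T)$ by a function that is constant on each of finitely many disjoint open cubes in $Q_T$ and zero elsewhere. The weights are bounded, so the resulting error in the residual is small uniformly in $\phi$ and in the perturbation of $w$.

Apply \eqref{eq:real} in each cube, and let $u$ be the sum of $w$ and these perturbations. In the cubes, take for $(\phi_0,\dots,\phi_d)$ a measurable minimizer in the definition of $\Lambda$. Set all remaining values of the weights equal to $1$. Replacing $w$ by $u$ in $v$ and $B$ costs $O(\eta')$. So the required inequality holds for small $\eta'$. Finally, keep $u$ fixed and mollify the weights.
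\end{proof}

For the wave equation there is no reliable range.

\begin{Theorem}\label{thm:wave}
The conclusion of Theorem \ref{thm:flex} holds with $\bar{\mathcal R}_w$ in place of $\bar{\mathcal R}_h$ for every $d\ge1$, every $0<\alpha<1<\beta$ and every $1\le p<\infty$.
\end{Theorem}

\begin{proof}
Now $a[u]=(-\partial_{tt}u,\partial_{x_1x_1}u,\dots,\partial_{x_dx_d}u)$. As in Step 3 above, the function $\varepsilon^2\chi\,\rho_2((t+x_1)/\varepsilon)$ splits $a$ into $a\pm\tau e$, where $e=(-1,1,0,\dots,0)$. At these two points choose
\[
\phi_1=1+\frac{b-\sigma_1(a)}{a_1\pm\tau},\qquad \phi_i=1\quad(i\ne1).
\]
These weights are admissible for large $\tau$, and $\phi\cdot(a\pm\tau e)=b$. So $\Lambda(a\pm\tau e,b)=O(\tau^{-2})$. This gives \eqref{eq:real}, and Step 4 is unchanged.
\end{proof}

\section{Numerical values: high-dimensional problems}\label{sec:num}

\begin{Corollary}\label{cor}
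\textup{(i)} One has $p_*(d,K)<2$ if and only if $K<K_d$, where $K_1=\infty$ and
\[
K_d=\min_{1\le k\le d-1}\frac{d+1-k}{d-k}\Big(1+\sqrt{\frac d{k(d+1-k)}}\,\Big)=1+\frac2{\sqrt d}+O\Big(\frac1d\Big).
\]
\textup{(ii)} For fixed $K>1$,
\[
\lim_{d\to\infty}\frac{p_*(d,K)}d=\Big(\frac{\sqrt K-1}{\sqrt K+1}\Big)^2 .
\]
\end{Corollary}

\begin{proof}
(i) The polynomial $P_k(\cdot\,;\theta_k)$ is positive at $0$ and $1$. By (P1), $x_k(\theta_k)<2$ if and only if $P_k(2;\theta_k)<0$. By the residue formula following \eqref{eq:beta}, this reads
\[
(K-1)^2<\frac{K^2}{n-k}+\frac1k .
\]
It always holds for $k=d$. Solving for $K$ when $k<d$ gives the formula.

(ii) By (P2), $x_k(\theta)$ is the least eigenvalue of the symmetric tridiagonal matrix, indexed by $0\le j<k$, with diagonal entries $\frac{n-j+j\theta}{1+\theta}$ and $(j,j+1)$ entries $-\frac{\sqrt{\theta(j+1)(n-j)}}{1+\theta}$. Its row sums are
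\[
\frac{(\sqrt{n-j}-\sqrt{j\theta})^2}{1+\theta}+O(\sqrt n),
\]
except that the last is larger. For $\theta=\theta_k$, the main term decreases on $0\le j\le k$. Gershgorin's theorem gives the lower bound in
\[
x_k(\theta_k)=\frac{k(n-k)(\sqrt K-1)^2}{kK+n-k}+o(n),\qquad\text{uniformly in }k .
\]
For the upper bound, test with the indicator of the last $\lfloor\sqrt n\rfloor$ indices if $k\ge\sqrt n$. Otherwise use $x_k(\theta_k)\le x_1(\theta_k)\le kK$. The maximum of $k(n-k)/(kK+n-k)$ over $k$ is $n/(\sqrt K+1)^2+O(1)$.
\end{proof}

\begin{Remark}
The operators with $\phi_0\equiv1$ form a subclass of $\mathcal L_K$, for which we do not claim that $p_*(d,K)$ is optimal. For $d\ge2$, the proof of Theorem \ref{thm:flex} can be run in the $d$ spatial entries alone, with $\partial_tw$ absorbed in $b$. So the threshold of this subclass lies between $p_*(d-1,K)$ and $p_*(d,K)$, and Corollary \ref{cor}(ii) gives its leading order.
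\end{Remark}

The critical ratios for the mean-square heat loss are as follows.
\[
\begin{array}{c|ccccccc}
d&1&2&3&4&5&10&100\\ \hline
K_d&\infty&4&3&8/3&\approx2.387&\approx1.864&\approx1.221
\end{array}
\]

The ten-dimensional experiments of \cite{KPT} use the range $[0.2,5]$, so $K=25$ and $x_1(\theta_1)=55/7$. For $k=2,3,4$, the rational numbers $P_k(55/7;\theta_k)$ are negative, approximately $-0.0037$, $-0.0039$ and $-0.0008$. For $k\ge5$, (P1) gives $x_k<n-k+1\le7$. Hence
\[
p_*(10,25)=55/7 .
\]

\noindent\textbf{Conclusion.} For the heat equation in one dimension, the mean-square weighted residual certifies the control for every range of weights. In dimension ten it does so only for ratios below about $1.864$. With the range $[0.2,5]$, the least integer power of the residual that certifies the control is $8$. For the wave equation no finite power does, and a certificate needs further information, such as the unweighted residual.

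\begin{thebibliography}{99}
\bibitem{AFS} K. Astala, D. Faraco, L. Sz\'ekelyhidi, Convex integration and the $L^p$ theory of elliptic equations, \emph{Ann. Sc. Norm. Super. Pisa} 7 (2008), 1--50.
\bibitem{AIM} K. Astala, T. Iwaniec, G. Martin, Pucci's conjecture and the Alexandrov inequality for elliptic PDEs in the plane, \emph{J. Reine Angew. Math.} 591 (2006), 49--74.
\bibitem{BM} A. Baernstein, S. Montgomery-Smith, Some conjectures about integral means of $\partial f$ and $\bar\partial f$, in \emph{Complex Analysis and Differential Equations}, Uppsala, 1999, 92--109.
\bibitem{BSV} N. Boros, L. Sz\'ekelyhidi, A. Volberg, Laminates meet Burkholder functions, arXiv:1109.4865.
\bibitem{Cab} X. Cabr\'e, On the Alexandroff--Bakelman--Pucci estimate and the reversed H\"older inequality for solutions of elliptic and parabolic equations, \emph{Comm. Pure Appl. Math.} 48 (1995), 539--570.
\bibitem{CNS} L. Caffarelli, L. Nirenberg, J. Spruck, The Dirichlet problem for nonlinear second order elliptic equations III, \emph{Acta Math.} 155 (1985), 261--301.
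\bibitem{CTW} S. Chen, N. S. Trudinger, X.-J. Wang, Sharp maximum estimates for linear uniformly elliptic equations with measurable coefficients, arXiv:2610.23596.
\bibitem{CZ} C. Conley, E. Zehnder, Morse-type index theory for flows and periodic solutions for Hamiltonian equations, \emph{Comm. Pure Appl. Math.} 37 (1984), 207--253.
\bibitem{CFM} S. Conti, D. Faraco, F. Maggi, A new approach to counterexamples to $L^1$ estimates, \emph{Arch. Ration. Mech. Anal.} 175 (2005), 287--300.
\bibitem{DL} H. Dong, Z. Li, On one-space dimensional parabolic equations with measurable coefficients: Sobolev estimates and the Alexandrov maximum principle, arXiv:2609.25568.
\bibitem{FS} E. Fabes, D. Stroock, The $L^p$-integrability of Green's functions and fundamental solutions for elliptic and parabolic equations, \emph{Duke Math. J.} 51 (1984), 997--1016.
\bibitem{Fa} D. Faraco, Milton's conjecture on the regularity of solutions to isotropic equations, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 20 (2003), 889--909.
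\bibitem{GKP} C. J. Garc\'ia-Cervera, M. Kessler, F. Periago, Control of partial differential equations via physics-informed neural networks, \emph{J. Optim. Theory Appl.} 196 (2023), 391--414.
\bibitem{Gu} A. Guerra, Quasiconvexity of the Burkholder function on symmetric matrices, arXiv:2608.23388.
\bibitem{GRS} A. Guerra, B. Rai\c t\u a, M. Schrecker, Compensation phenomena for concentration effects via nonlinear elliptic estimates, arXiv:2112.10657.
\bibitem{Ho} W. Hoeffding, On the distribution of the number of successes in independent trials, \emph{Ann. Math. Statist.} 27 (1956), 713--721.
\bibitem{HW} J.-Y. Hung, N. Wu, Sharp $L^q$ estimate of adjoint problem and Pucci conjecture, arXiv:2610.19633.
\bibitem{KLS} R. Koekoek, P. Lesky, R. Swarttouw, \emph{Hypergeometric Orthogonal Polynomials and Their $q$-Analogues}, Springer, 2010.
\bibitem{Kr76} N. V. Krylov, Sequences of convex functions and estimates of the maximum of the solution of a parabolic equation, \emph{Siberian Math. J.} 17 (1976), 226--236.
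\bibitem{Kr87} N. V. Krylov, \emph{Nonlinear Elliptic and Parabolic Equations of the Second Order}, Reidel, 1987.
\bibitem{KT} H.-J. Kuo, N. S. Trudinger, New maximum principles for linear elliptic equations, \emph{Indiana Univ. Math. J.} 56 (2007), 2439--2452.
\bibitem{KPT} M. Kurbanov, M.-N. Phung, M.-B. Tran, Computational control of nonlinear partial differential equations using machine learning, arXiv:2604.22414.
\bibitem{Li} G. M. Lieberman, \emph{Second Order Parabolic Differential Equations}, World Scientific, 1996.
\bibitem{MB} L. McClenny, U. Braga-Neto, Self-adaptive physics-informed neural networks, \emph{J. Comput. Phys.} 474 (2023), 111722.
\bibitem{MTY} G. N. Memana, N. S. Trudinger, P.-L. Yung, Fractional elementary symmetric functions and Hessian estimates in the plane, arXiv:2610.19410.
\bibitem{MM} S. Mishra, R. Molinaro, Estimates on the generalization error of physics-informed neural networks for approximating PDEs, \emph{IMA J. Numer. Anal.} 43 (2023), 1--43.
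\bibitem{MT} A. M\"unch, E. Tr\'elat, Constructive exact control of semilinear 1D wave equations by a least-squares approach, \emph{SIAM J. Control Optim.} 60 (2022), 652--673.
\bibitem{Pi} A. Pinkus, Approximation theory of the MLP model in neural networks, \emph{Acta Numer.} 8 (1999), 143--195.
\bibitem{SS} I. Smears, E. S\"uli, Discontinuous Galerkin finite element methods for time-dependent Hamilton--Jacobi--Bellman equations with Cordes coefficients, \emph{Numer. Math.} 133 (2016), 141--176.
\bibitem{Sv} V. \v Sver\'ak, New examples of quasiconvex functions, \emph{Arch. Ration. Mech. Anal.} 119 (1992), 293--300.
\bibitem{Sz} G. Szeg\H o, \emph{Orthogonal Polynomials}, 4th ed., Amer. Math. Soc., 1975.
\bibitem{Tso} K. Tso, On an Aleksandrov--Bakel'man type maximum principle for second-order parabolic equations, \emph{Comm. Partial Differential Equations} 10 (1985), 543--553.
\bibitem{WLHW} C. Wang, S. Li, D. He, L. Wang, Is $L^2$ physics-informed loss always suitable for training physics-informed neural network?, \emph{NeurIPS}, 2022.
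\end{thebibliography}
\end{document}
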